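# Optimal Convergence Rates of Proximal Gradient Algorithms with a Fixed Proximal Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal gradient algorithm minimizes a sum $f+h$ of convex functions using gradients of $f$ and proximal steps on $h$. Its fastest variants choose their own proximal parameters, while some line search and plug-and-play algorithms use a single operator $\operatorname{prox}_{\gamma h}$. This paper determines the cost of that restriction when $\nabla f$ is $L$-Lipschitz and the constants are known. First, for $\mu$-strongly convex $f$, we give an algorithm with linear convergence factor
$$1-\sqrt{\min\{\mu,1/\gamma\}/\max\{L,1/\gamma\}}.$$
Thus every $\gamma\in[1/L,1/\mu]$ gives the optimal factor of smooth unconstrained minimization. Next, for convex $f$ and a minimizer within distance $R$ of the initial point, we obtain the error $(1+o(1))\max\{L,1/\gamma\}R^2/N^2$ after $N$ iterations. We then prove that no deterministic algorithm improves this factor or this leading constant in high dimension. Finally, we give two variants with fixed $\gamma$: an accelerated line search algorithm that needs no Lipschitz constant, and an accelerated subsampled algorithm for smooth strongly convex finite sums.

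**Keywords:** proximal gradient algorithm, fixed proximal parameter, acceleration, line search, oracle complexity

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^m}F(x):=f(x)+h(x),\tag{1}$$
where $f:\mathbb R^m\to\mathbb R$ is convex and differentiable, $h$ is proper, lower semicontinuous and convex, and a minimizer $x_*$ exists. We write $f\in\mathcal F_{\mu,L}$ if $f$ is $\mu$-strongly convex, $\mu\ge0$, and $\nabla f$ is $L$-Lipschitz.

Proximal algorithms go back to Martinet [2] and Rockafellar [3]. They were accelerated by Güler [4] and, for problem (1), by Beck and Teboulle [5], whose algorithm requires $\gamma\le1/L$. For $h=0$ the best possible rates are known exactly. Kim and Fessler [6] and Drori [7] obtained the asymptotic error $LR^2/N^2$. Van Scoy, Freeman and Lynch [8] and Drori and Taylor [9] obtained the linear factor $1-\sqrt{\mu/L}$. Jang, Das Gupta and Ryu [10] and, in 2026, Upadhyaya et al. [11] extended these optimal rates to (1), with proximal parameters selected by the algorithm.

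A different line of work keeps the parameter fixed. Bello Cruz and Nghia [12] compute $\operatorname{prox}_h(x-\nabla f(x))$ and search along the segment from $x$ to that point. The paper [1], which is our starting point, combines this unit proximal step with subsampled gradients, studies an $o(1/k)$ rate, and leaves acceleration for future work. The same restriction arises when the proximal operator is a trained denoiser [13].

This raises a basic question: how fast can (1) be solved when $\gamma$ cannot be changed? Put
$$\hat\mu=\min\{\mu,1/\gamma\},\qquad \hat L=\max\{L,1/\gamma\},\qquad \rho_\gamma=1-\sqrt{\hat\mu/\hat L}.$$
We show that, for deterministic algorithms in high dimension, **the optimal linear factor is exactly $\rho_\gamma$ when $0<\mu<L$, and the optimal error is $(1+o(1))\hat LR^2/N^2$ when $\mu=0$.** In particular, nothing is lost in the linear factor if and only if $1/L\le\gamma\le1/\mu$. Inside this interval an adversary may even change $\gamma$ at every iteration.

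For quadratic $f$ and $h$, the ratio $\hat L/\hat\mu$ is the familiar bound on the condition number after preconditioning by $\gamma^{-1}I+\nabla^2h$. For $\gamma\mu\ge1$, rates of the right order also follow from bilinear saddle-point algorithms [14]. To our knowledge, the exact rates for an arbitrary prescribed $\gamma$ are new.

## 2. Preliminaries

We use standard facts about conjugates, proximal operators and Moreau envelopes [15]. The initial point is $\bar x$. We put $R=\|\bar x-x_*\|$, $F_*=F(x_*)$ and $s_*=-\nabla f(x_*)\in\partial h(x_*)$. Define the nonnegative convex functions
$$\psi(y)=f(x_*+y)-f(x_*)+\langle s_*,y\rangle,$$
$$D(x)=h(x)-h(x_*)-\langle s_*,x-x_*\rangle,\qquad D^*(d)=h^*(d)-h^*(s_*)-\langle x_*,d-s_*\rangle,$$
and $\Gamma(x,d)=D(x)+D^*(d)$. Then
$$F(x)-F_*=\psi(x-x_*)+D(x)\le\psi(x-x_*)+\Gamma(x,d).\tag{2}$$
The Fenchel–Young inequality gives
$$\Gamma(x,d)\ge\langle x-x_*,d-s_*\rangle,\quad\text{with equality if }d\in\partial h(x).\tag{3}$$

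**Lemma 1.** Let $\chi\in\mathcal F_{0,\ell}$, $\ell>0$, with $\chi(0)=0$ and $\nabla\chi(0)=0$. For a point $y$ put
$$\eta=\nabla\chi(y),\qquad \xi=y-\eta/\ell,\qquad \varphi=\chi(y)-\|\eta\|^2/(2\ell),$$
and define $\eta',\xi',\varphi'$ likewise for $y'$. Then $\varphi\ge0$, and for $t\in[0,1]$ and $r\in\mathbb R^m$,
$$\varphi-t\varphi'\le\langle\eta,\xi-t\xi'\rangle,\qquad \chi(t\xi+r)\le t\varphi+\tfrac\ell2\|r\|^2.$$

**Proof.** By [16, Theorem 2.1.5],
$$\chi(y')\ge\chi(y)+\langle\eta,y'-y\rangle+\|\eta-\eta'\|^2/(2\ell).\tag{4}$$
This rearranges to $\varphi-\varphi'\le\langle\eta,\xi-\xi'\rangle$. Taking one of the two points to be $0$ gives $0\le\varphi\le\langle\eta,\xi\rangle$, and a convex combination gives the first inequality. The descent lemma gives $\chi(\xi+r)\le\varphi+\frac\ell2\|r\|^2$ and $\chi(r)\le\frac\ell2\|r\|^2$. Convexity now gives the second inequality. ∎

All our algorithms use the following replacement for a proximal step with an unavailable parameter $\lambda$.

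**Definition 1 (substitute step).** The step maintains a *memory* $(x,d)\in\operatorname{dom}h\times\operatorname{dom}h^*$. Given $w\in\mathbb R^m$, $\lambda>0$ and $\alpha\in(0,1]$ with
$$\alpha\le\gamma/\lambda\le1/\alpha,\tag{5}$$
it returns $(p,s)=S(w,\lambda,\alpha)$, where
$$p=\begin{cases}x+\dfrac\lambda\gamma\Big[\operatorname{prox}_{\gamma h}\Big(x+\dfrac\gamma\lambda(w-x)\Big)-x\Big],&\lambda\ge\gamma,\\[2mm] \operatorname{prox}_{\gamma h}\big(w+(\gamma-\lambda)d\big),&\lambda<\gamma,\end{cases}\qquad s=\frac{w-p}{\lambda}.$$
It then replaces the memory by $(x^+,d^+)=(1-\alpha)(x,d)+\alpha(p,s)$.

The first case is an extrapolation of the kind used in [4, 5]. The second is its conjugate counterpart, related to the gradient extrapolation of [17]. In general $s\notin\partial h(p)$, and $p$ can be far from $\operatorname{prox}_{\lambda h}(w)$. Nevertheless, the step satisfies the inequality that convexity and (3) give for a true proximal step.

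**Lemma 2.** Under (5), the new memory lies in $\operatorname{dom}h\times\operatorname{dom}h^*$, and
$$\Gamma(x^+,d^+)\le(1-\alpha)\Gamma(x,d)+\alpha\langle p-x_*,s-s_*\rangle.$$

**Proof.** Let $\lambda\ge\gamma$ and $\tau=\gamma/\lambda\in[\alpha,1]$. The proximal operator returns $p'=(1-\tau)x+\tau p$, and its input minus its output is $\gamma s$. Hence $s\in\partial h(p')$. Since $x^+=(1-\alpha/\tau)x+(\alpha/\tau)p'$, convexity gives
$$\begin{aligned}\Gamma(x^+,d^+)&\le(1-\tfrac\alpha\tau)D(x)+\tfrac\alpha\tau D(p')+(1-\alpha)D^*(d)+\alpha D^*(s)\\&=(1-\alpha)\Gamma(x,d)+\tfrac\alpha\tau\big[\Gamma(p',s)-(1-\tau)\Gamma(x,s)\big].\end{aligned}$$
All terms are finite. By (3), the bracket is at most $\tau\langle p-x_*,s-s_*\rangle$.

If $\lambda<\gamma$, put $\tau=\lambda/\gamma\in[\alpha,1]$. The optimality condition of the proximal step is $(1-\tau)d+\tau s\in\partial h(p)$. The same calculation applies with $(D,x,p)$ and $(D^*,d,s)$ interchanged. ∎

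The last lemma will be used for the lower bounds.

**Lemma 3.** Let $e_0,\dots,e_N$ be orthonormal, and let $H=\max_j(c_j-\langle t_j,\cdot\rangle)$ be a finite maximum with $t_j\in\operatorname{span}\{e_i:i\le j\}$. Suppose that for all $k<j$,
$$t_k-t_j\in\operatorname{span}\{e_i:i\ge k\},\qquad 0\le\lambda\langle t_k-t_j,t_k\rangle\le c_k-c_j.\tag{6}$$
Let $H_k$ be the maximum over $j\le k$. If $w\perp e_k,\dots,e_N$, then $\operatorname{prox}_{\lambda H}(w)=\operatorname{prox}_{\lambda H_k}(w)$.

**Proof.** The point $p=\operatorname{prox}_{\lambda H_k}(w)$ equals $w+\lambda\sum_{i\le k}\pi_it_i$ for a probability vector $\pi$. For $j>k$,
$$\langle t_k-t_j,p\rangle=\lambda\pi_k\langle t_k-t_j,t_k\rangle\le c_k-c_j.$$
Thus $H(p)=H_k(p)$. Since $H\ge H_k$, the point $p$ also solves the proximal problem for $H$. ∎

## 3. Algorithms and Convergence Analysis

We write $(x^k,d^k)$ for the memory after iteration $k$, and $\Gamma_k=\Gamma(x^k,d^k)$.

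Several proofs use the following device. The linear relations among the iterates, including $p+\lambda s=w$, are also satisfied by certain reference values built from $x_*$ and $s_*$. To *center* the variables means to subtract these values and keep the same letters. The linear relations remain valid, and the last term in Lemma 2 becomes $\alpha\langle p,s\rangle$.

### 3.1. The algorithm for strongly convex problems

Let $f\in\mathcal F_{\mu,L}$ with $0<\mu<L$. At iteration $k$ only $\operatorname{prox}_{\gamma_kh}$ is available, where $\gamma_k\in[1/L,1/\mu]$ is announced before the call. Put
$$\kappa=\frac L\mu,\quad\rho=1-\kappa^{-1/2},\quad\alpha=1-\rho^2,\quad\sigma=\frac{2+\rho}{4L},\quad\nu=\frac{(1+\rho)(2-\rho)}{4(1-\rho)L}.$$

**Algorithm 1.**

*Step 1.* Set $y^0=\bar x$, $g^0=\nabla f(\bar x)$, $z^0=\bar x+(\nu-\sigma)g^0$, $u^0=-g^0$ and $k=1$. Initialize the memory by
$$x^0=\operatorname{prox}_{\gamma_0h}(\bar x-\gamma_0g^0),\qquad d^0=(\bar x-x^0)/\gamma_0-g^0.$$

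*Step 2.* Compute
$$y^k=\frac{\rho(y^{k-1}-g^{k-1}/L)+2(1-\rho)z^{k-1}}{2-\rho},\qquad g^k=\nabla f(y^k),$$
$$v^k=\rho z^{k-1}+(1-\rho)(y^k-g^k/\mu).$$

*Step 3.* Let $\lambda_k$ be the point of $[1/(\alpha L),\alpha/\mu]$ nearest to $\gamma_k$. Put $\omega_k=(\lambda_k-\nu)/\sigma$ and compute
$$(p^k,s^k)=S\big(v^k-\sigma(1-\omega_k)u^{k-1},\lambda_k,\alpha\big).$$

*Step 4.* With $b_k=(1+\rho^2-\alpha\omega_k)/2$, set
$$z^k=v^k-2\nu s^k,\qquad u^k=b_ku^{k-1}+(1-b_k)s^k.$$
Increase $k$ and return to Step 2.

Step 2 is the triple momentum step of [8]. The other coefficients were found with the control-theoretic viewpoint of [18, 19], but the proof does not depend on it.

Condition (5) holds in Step 3 because $1/L\le\gamma_k\le1/\mu$. Direct calculation, using $\mu=(1-\rho)^2L$, gives
$$\nu-\sigma=\frac{\rho}{2(1-\rho)L},\qquad\nu+\sigma=\frac{2-\rho^2}{2(1-\rho)L},\tag{7}$$
$$\nu+\sigma\frac{1-\rho}{1+\rho}=\frac1{\alpha L},\qquad\nu+\sigma\frac{1+\rho}{1-\rho}=\frac\alpha\mu.$$
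The last two identities show that $(1-\rho)^2\le\alpha\omega_k\le(1+\rho)^2$, so $|b_k|\le\rho$.

By (7), the linear relations in Steps 2–4 are satisfied by
$$x=y=p=x_*,\qquad s=u=-g=s_*,\qquad z=x_*-(\nu-\sigma)s_*,\qquad v=x_*+(\nu+\sigma)s_*.$$
Center at these values. Apply Lemma 1 to $\chi=\psi-\frac\mu2\|\cdot\|^2$, with $\ell=L-\mu$, at the points $y^k$. This defines $\varphi_k\ge0$ and
$$\eta^k=g^k-\mu y^k,\qquad\xi^k=(Ly^k-g^k)/(L-\mu).$$

**Proposition 1.** Let $c=1/\mu-1/L$. In centered variables, the quantity
$$E_k=\|z^k\|^2+c\varphi_k+\frac{4\nu}{\alpha}\big(\sigma\|u^k\|^2+\Gamma_k\big)$$
satisfies $E_k\le\rho^2E_{k-1}$ for all $k\ge1$.

**Proof.** Step 2 and the identity $\rho(2-\rho)+(1-\rho)^2=1$ give
$$v^k-\rho z^{k-1}=-\frac{1-\rho}\mu\eta^k,\qquad v^k+\rho z^{k-1}=\frac{L-\mu}{(1-\rho)L}(\xi^k-\rho^2\xi^{k-1}).$$
Taking the inner product and using Lemma 1, we get
$$\|v^k\|^2+c\varphi_k\le\rho^2\big(\|z^{k-1}\|^2+c\varphi_{k-1}\big).\tag{8}$$
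Step 3 gives $v^k-\nu s^k=p^k+\sigma[\omega_ks^k+(1-\omega_k)u^{k-1}]$. Hence, by Step 4,
$$\|z^k\|^2=\|v^k\|^2-4\nu\langle s^k,p^k\rangle-4\nu\sigma\langle s^k,\omega_ks^k+(1-\omega_k)u^{k-1}\rangle.\tag{9}$$
Lemma 2 gives $\alpha\langle s^k,p^k\rangle\ge\Gamma_k-\rho^2\Gamma_{k-1}$. Expanding squares and using $\alpha\omega_k=1-2b_k+\rho^2$, we also have
$$\alpha\langle s^k,\omega_ks^k+(1-\omega_k)u^{k-1}\rangle=\|u^k\|^2-\rho^2\|u^{k-1}\|^2+(\rho^2-b_k^2)\|u^{k-1}-s^k\|^2.$$
The last term is nonnegative. Substitute both bounds in (9) and add (8). ∎

**Theorem 1.** Let $f\in\mathcal F_{\mu,L}$ with $0<\mu<L$. For every sequence $\gamma_k\in[1/L,1/\mu]$, Algorithm 1 satisfies
$$\|x^k-x_*\|\le K\rho^kR,\qquad F(x^k)-F_*\le K\rho^{2k}LR^2,$$
where $K=C\kappa^C$ and $C$ is an absolute constant. For any fixed $\gamma>0$, the same bounds hold with $(\mu,L,\rho)$ replaced by $(\hat\mu,\hat L,\rho_\gamma)$.

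**Proof.** Rescale so that $L=1$, use centered variables, and let $K$ denote varying constants of the stated form. We have $\nu,\sigma\ge\frac12$, and $\nu,\sigma,1/\alpha,\gamma_k,\lambda_k\le K$.

Since $\nabla f$ is Lipschitz and the proximal operator is nonexpansive, the vectors $x^0$, $z^0$, $u^0$ and $d^0-s_*$ have norm at most $KR$. Also $\varphi_0\le R^2/2$, and equality holds in (3) for $\Gamma_0$. Thus $E_0\le KR^2$.

Proposition 1 and (8) bound $\|z^k\|$, $\|u^k\|$, $\|v^k\|$ and $\sqrt{\Gamma_k}$ by $K\rho^kR$. The same bound follows for $s^k=(v^k-z^k)/(2\nu)$. Since $|1-\omega_k|=2|b_k-\rho^2|/\alpha\le4\rho/\alpha$, it also follows for
$$p^k=v^k-\sigma(1-\omega_k)u^{k-1}-\lambda_ks^k.$$
Summing the recursion $x^k=\rho^2x^{k-1}+\alpha p^k$ gives $\|x^k\|\le K\rho^kR$. The bound on $F$ follows from (2).

The last assertion holds because $f\in\mathcal F_{\hat\mu,\hat L}$ and $1/\hat L\le\gamma\le1/\hat\mu$. ∎

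### 3.2. Iteration complexity for convex problems

Let $f\in\mathcal F_{0,L}$ and fix $\gamma$. Replacing $L$ by $\hat L$, we may assume $\gamma L\ge1$. Put
$$\tilde f=f+\frac1{4\gamma}\|\cdot-\bar x\|^2,\qquad\lambda_k=\frac k{2L},\qquad B_k=2\gamma+\frac{k(k+1)}{2L}.$$

**Algorithm 2.**

*Step 1.* Run Algorithm 1 on $\tilde f+h$ from $\bar x$. At each of its iterates $x'$, form
$$x^0=\operatorname{prox}_{\gamma h}(x'-\gamma\nabla\tilde f(x')),\qquad d^0=(x'-x^0)/\gamma-\nabla\tilde f(x'),$$
$$z^0=\bar x-2\gamma(\nabla f(x^0)+d^0).$$
Stop this run when $\|z^0-x^0\|\le\|\bar x-x^0\|$. Take $(x^0,d^0)$ as the memory and set $k=1$.

*Step 2.* Compute $g^k=\nabla f(y^k)$, where $y^1=z^0$ and, for $k\ge2$,
$$k^2y^k=(k-1)^2y^{k-1}+(2k-1)(z^{k-1}-\lambda_{k-1}g^{k-1}).$$

*Step 3.* Set
$$w^k=z^{k-1}-(\lambda_{k-1}+\lambda_k)g^k,\qquad(p^k,s^k)=S(w^k,\lambda_k,2\lambda_k/B_k),\qquad z^k=2p^k-w^k.$$
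Increase $k$ and return to Step 2.

Condition (5) holds because $2\lambda_k^2/B_k\le1/L\le\gamma\le B_k/2$.

**Proposition 2.** Let $\tilde\kappa=1+2\gamma L$. Step 1 ends after $O(\sqrt{\tilde\kappa}\ln\tilde\kappa)$ gradient and proximal evaluations, and then
$$\tfrac12\|z^0-x_*\|^2+B_0\big(\psi(x^0-x_*)+\Gamma_0\big)\le\tfrac12R^2.\tag{10}$$

**Proof.** The function $\tilde f$ has constants $1/(2\gamma)$ and $\tilde L=L+1/(2\gamma)$. Theorem 1 therefore applies with condition number $\tilde\kappa$, and $1+\gamma\tilde L\le\tilde\kappa$.

Let $\tilde x$ minimize $\tilde f+h$, and put $r=\|\bar x-\tilde x\|$. Within the stated number of iterations, $\|x'-\tilde x\|\le r/(5\tilde\kappa^2)$. Then $\|x^0-\tilde x\|\le r/(5\tilde\kappa)$, and
$$\|z^0-x^0\|=2\gamma\|\nabla\tilde f(x^0)+d^0\|\le2\tilde\kappa\|x'-x^0\|\le\tfrac45r\le\|\bar x-x^0\|.$$
So the stopping test is met.

Since $d^0\in\partial h(x^0)$, convexity and (3) give
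$$\psi(x^0-x_*)+\Gamma_0\le\langle\nabla f(x^0)+d^0,x^0-x_*\rangle.$$
The left side of (10) is thus at most
$$\tfrac12\|z^0-x_*\|^2+\langle\bar x-z^0,x^0-x_*\rangle=\tfrac12\big(R^2+\|z^0-x^0\|^2-\|\bar x-x^0\|^2\big)\le\tfrac12R^2.\qquad∎$$

**Theorem 2.** Let $f\in\mathcal F_{0,L}$ and $\gamma>0$. Algorithm 2, run with $\hat L$, satisfies
$$F(x^N)-F_*\le\frac{\hat LR^2}{N(N+1)}\qquad(N\ge1).$$
Computing $x^N$ takes $N+O\big(\sqrt{\gamma\hat L}\,\ln(2\gamma\hat L)\big)$ evaluations of each of $\nabla f$ and $\operatorname{prox}_{\gamma h}$.

**Proof.** Rescale so that $\hat L=1$. Center at
$$x=y=p=x_*,\qquad s=-g=s_*,\qquad z^k=x_*-\lambda_ks_*,\qquad w^k=x_*+\lambda_ks_*.$$
Apply Lemma 1 to $\psi$ at $y^k$, so that $\xi^k=y^k-g^k$. Put $A_k=k^2/2$ and $a_k=k-\frac12$. Terms with coefficient zero are omitted when $k=1$. Step 2 reads
$$A_k\xi^k-A_{k-1}\xi^{k-1}=a_kz^{k-1}-A_kg^k-\tfrac{k-1}4g^{k-1}.\tag{11}$$
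Since $w^k=z^{k-1}-a_kg^k$, equation (11) and Lemma 1 give
$$\begin{aligned}\tfrac12\|w^k\|^2-\tfrac12\|z^{k-1}\|^2&=-\langle g^k,A_k\xi^k-A_{k-1}\xi^{k-1}\rangle-(\tfrac k2-\tfrac18)\|g^k\|^2-\tfrac{k-1}4\langle g^k,g^{k-1}\rangle\\&\le A_{k-1}\varphi_{k-1}-A_k\varphi_k-\tfrac{3k}8\|g^k\|^2+\tfrac{k-1}8\|g^{k-1}\|^2.\end{aligned}$$
Lemma 2 gives
$$\tfrac12\|z^k\|^2-\tfrac12\|w^k\|^2=-k\langle p^k,s^k\rangle\le B_{k-1}\Gamma_{k-1}-B_k\Gamma_k.$$
Summing both inequalities, we obtain
$$A_N\varphi_N+B_N\Gamma_N+Q\le\tfrac12\|z^0\|^2+B_0\Gamma_0,\qquad Q:=\tfrac12\|z^N\|^2+\sum_{k=1}^N\tfrac k4\|g^k\|^2.\tag{12}$$

It remains to bound $\psi(x^N)$. Equation (11) and $2p^k=z^k+w^k$ give, by induction on $N$,
$$\sum_{k=1}^Nkp^k=A_N\xi^N+r^N,\qquad r^N:=\tfrac N2z^N+\sum_{k=1}^{N-1}\tfrac k2g^k+\tfrac N4g^N.$$
Let $T=N(N+1)/2\ge A_N$. By the Cauchy–Schwarz inequality,
$$\|r^N\|^2\le(N^2/2+T)Q\le2TQ.$$
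For $\tilde p=T^{-1}\sum_kkp^k$, the second inequality of Lemma 1 now gives $T\psi(\tilde p)\le A_N\varphi_N+Q$.

Finally, $B_Nx^N=B_0x^0+T\tilde p$. Convexity, (12) and (10) yield $B_N(\psi(x^N)+\Gamma_N)\le R^2/2$. Apply (2). ∎

### 3.3. Lower bounds

An *algorithm of cost $N$* is a deterministic procedure that starts from $\bar x=0$ and calls each of $\nabla f$ and $\operatorname{prox}_{\gamma h}$ at most $N$ times. It may also evaluate $f$ and $h$ at up to $J$ points, where $J$ is any number fixed in advance, so line searches are allowed. It knows $\mu,L,\gamma,R$, and its queries and output are unrestricted.

The proof below uses the resisting oracle of [20], with hard functions modelled on [7, 9]. The cases $h=0$ are essentially the results of those papers, and the case $f=0$ is treated in [10]. We give one argument that covers every $\gamma$ and the extra function values.

**Theorem 3.** Let $R>0$ and $m\ge2N+J+2$, and fix an algorithm of cost $N$. For each statement below there is a problem (1), with $f\in\mathcal F_{\mu,L}$ and $\|x_*\|=R$, on which the output $x$ satisfies that statement.

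1. If $0<\mu<L$: $\ \|x-x_*\|\ge\rho_\gamma^NR$.
2. If $\mu=0$: $\ F(x)-F_*\ge\hat LR^2/\big[(N+2)(N+2+\ln(N+1))\big]$.
3. If $\mu=0$ and $\gamma L>1$: $\ F(x)-F_*\ge\frac12LR^2\big(1-(\gamma L)^{-1/2}\big)^{2N}$.

**Proof.** Replacing $f,h$ by $a^2f(\cdot/a),a^2h(\cdot/a)$ rescales $x_*$ and preserves $\mu,L,\gamma$. We may therefore use any convenient value of $R$. Write $M_\lambda H$ for the Moreau envelope of $H$, whose gradient is $(I-\operatorname{prox}_{\lambda H})/\lambda$.

*The resisting oracle.* In each instance below, one of $f,h$ is independent of $e_0,\dots,e_N$. The other is built from a function $H$ satisfying (6). Its gradient or proximal oracle is computed from $\operatorname{prox}_{\lambda H}$ at a multiple of the query point. Call these queries *informative*.

At informative query number $k+1$, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all informative and function-value query points so far, including the present one. At the end, choose the remaining vectors in the same way, and also orthogonal to the output. The dimension permits these choices.

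By Lemma 3, the answer to informative query $k+1$ depends only on $e_0,\dots,e_k$. A function value also does not depend on the vectors not yet chosen. Indeed, two admissible choices differ by an orthogonal map that fixes the query point and the vectors already chosen. All answers are therefore consistent with the final instance, and the output is orthogonal to $e_N$.

*Statement 1.* Write $\rho=\rho_\gamma$ and $q=(1-\rho)^2$. Put
$$t_j=\sum_{i<j}\rho^ie_i+\frac{\rho^j}{1-\rho}e_j\quad(j<N),\qquad t_N=\sum_{i<N}\rho^ie_i+\frac{\rho^N}{\sqrt{1-\rho^2}}e_N,$$
and $c_j=\langle t_j,t_N\rangle$. Then $c_j=(1+\rho^{2j+1})/(1-\rho^2)$ for $j<N$, and $c_N=1/(1-\rho^2)$. For $k<j$,
$$q\langle t_k-t_j,t_k\rangle=\rho^{2k+1}\le c_k-c_j,$$
so (6) holds with $\lambda=q$. Every affine piece of $H$ vanishes at $t_N$, and hence $-t_N\in\partial H(t_N)$. Choose the instance as follows.

| Range | $q$ | $f$ | $h$ | $x_*$ |
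|---|---|---|---|---|
| $\gamma<1/L$ | $\gamma\mu$ | $\frac\mu2\lVert\cdot\rVert^2$ | $\mu H$ | $t_N$ |
| $1/L\le\gamma\le1/\mu$ | $\mu/L$ | $\frac\mu2\lVert\cdot\rVert^2+\mu(1-q)M_qH$ | $0$ | $(1-q)t_N$ |
| $\gamma>1/\mu$ | $1/(\gamma L)$ | $\frac L2\lVert\cdot\rVert^2$ | $LH^*$ | $-t_N$ |

In every row $f\in\mathcal F_{\mu,L}$, and the formula for $x_*$ follows from $-t_N\in\partial H(t_N)$. In the first row $\operatorname{prox}_{\gamma h}=\operatorname{prox}_{qH}$. In the last, Moreau's identity gives $\operatorname{prox}_{\gamma h}(w)=w-q^{-1}\operatorname{prox}_{qH}(qw)$. Thus the resisting oracle applies, and
$$\|x-x_*\|\ge|\langle x_*,e_N\rangle|=\rho^N\|x_*\|.$$

*Statement 2.* Take $\lambda=1/\hat L$ and
$$c_j=\frac1{j+1},\qquad t_j=\sqrt{\frac{\hat L}{(j+1)(j+2)}}\;e_j\qquad(0\le j\le N),$$
together with $c_{N+1}=0$ and $t_{N+1}=0$. Condition (6) holds because $\lambda\|t_k\|^2=\frac1{k+1}-\frac1{k+2}$.

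Use $(f,h)=(0,H)$ if $\gamma L<1$, and $(f,h)=(M_\lambda H,0)$ otherwise. In both cases $F_*=0$ is attained at $x_*=\sum_{j\le N}c_jt_j/\|t_j\|^2$, and
$$\hat L\|x_*\|^2=\sum_{j=0}^N\frac{j+2}{j+1}\le N+2+\ln(N+1).$$
Since $x\perp e_N$, we have $F(x)\ge M_\lambda H(x)\ge c_N-\frac\lambda2\|t_N\|^2\ge\frac1{N+2}$.

*Statement 3.* The construction in the last row of the table only requires $q=1/(\gamma L)<1$. Its objective is $L$-strongly convex, so $F(x)-F_*\ge\frac L2\|x-x_*\|^2$. ∎

**Corollary 1.** For deterministic algorithms in sufficiently high dimension, the following hold.

1. If $0<\mu<L$, the optimal linear factor for the distance to $x_*$ is exactly $\rho_\gamma$.
2. If $\mu=0$, the optimal worst-case objective error at cost $N$ is $(1+o(1))\hat LR^2/N^2$ as $N\to\infty$, with $\gamma$ and $L$ fixed.
3. If $\mu=0$, $\gamma L\ge4$ and $0<\varepsilon\le R^2/\gamma$, the optimal cost of reaching error $\varepsilon$ is
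$$\Theta\big(R\sqrt{L/\varepsilon}+\sqrt{\gamma L}\,\ln(\gamma L)\big).$$

**Proof.** Compare Theorems 1 and 2 with Theorem 3. For the last assertion, statement 2 of Theorem 3 forces $2N+2\ge R\sqrt{L/\varepsilon}$, and statement 3 forces $N\ge\frac12(\sqrt{\gamma L}-1)\ln(\gamma L/2)$. ∎

In particular, the cost of Step 1 of Algorithm 2 is unavoidable up to a constant factor.

### 3.4. Line search and subsampled gradients

We now treat, separately, the two features of the algorithm in [1]. The first variant inserts the substitute step into Tseng's accelerated scheme [21], with a tolerance in the style of [22]. It assumes only that $f$ is convex and differentiable.

**Algorithm 3.**

*Step 1.* Set $x=v=\operatorname{prox}_{\gamma h}(\bar x)$, $d=(\bar x-x)/\gamma$, $A=\gamma$ and $\beta=1$.

*Step 2.* Let $a>0$ solve $a^2=\beta\gamma(A+a)$. Put $A^+=A+a$, $\alpha=a/A^+$ and $y=(1-\alpha)x+\alpha v$. Compute $(p,s)=S(v-a\nabla f(y),a,\alpha)$, with tentative memory $(x^+,d^+)$.

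*Step 3.* If
$$f(x^+)\le f(y)+\langle\nabla f(y),x^+-y\rangle+\frac{\|x^+-y\|^2}{2\beta\gamma}+\frac{\alpha}{AA^+},\tag{13}$$
replace $(x,d,v,A)$ by $(x^+,d^+,p,A^+)$. Otherwise keep $(x,d,v,A)$ and halve $\beta$. Return to Step 2.

Condition (5) holds because $\alpha a=\beta\gamma\le\gamma\le A^+=a/\alpha$.

**Theorem 4.** Let $x^k$ be the point after $k$ accepted steps, and let $W_0$ be the initial value of
$$W=A\big(\psi(x-x_*)+\Gamma(x,d)\big)+\tfrac12\|v-x_*\|^2+1/A.$$
Infinitely many steps are accepted, and $F(x^k)\to F_*$. If $\nabla f$ is $L$-Lipschitz, then at most $\lceil\log_2(\gamma\hat L)\rceil$ steps are rejected, and $F(x^k)-F_*\le8\hat LW_0/k^2$.

**Proof.** We have $x^+-y=\alpha(p-v)$. At an accepted step, (13) and convexity give
$$A^+\psi(x^+-x_*)\le A\psi(x-x_*)+a\langle\nabla f(y)+s_*,p-x_*\rangle+\tfrac12\|p-v\|^2+\tfrac1A-\tfrac1{A^+}.$$
Add $A^+$ times the inequality of Lemma 2, and use $a(\nabla f(y)+s)=v-p$. Since
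$$\langle v-p,p-x_*\rangle+\tfrac12\|p-v\|^2=\tfrac12\|v-x_*\|^2-\tfrac12\|p-x_*\|^2,$$
the quantity $W$ does not increase. Thus $F(x)-F_*\le W_0/A$. Moreover, each accepted step increases $\sqrt A$ by at least $a/(2\sqrt{A^+})=\sqrt{\beta\gamma}/2$.

Suppose that $A$ stays bounded. Then infinitely many steps are rejected, so $\beta,\alpha,a\to0$. The bound on $W$ bounds $v$, and hence also the convex combinations $x$ and $y$. Summing $A^+d^+-Ad=v-p-a\nabla f(y)$ over the accepted steps shows that $d$ is bounded.

Once $a<\gamma$, the trial points $p=\operatorname{prox}_{\gamma h}(v-a\nabla f(y)+(\gamma-a)d)$ are therefore bounded. The gradient of a differentiable convex function on $\mathbb R^m$ is uniformly continuous on bounded sets, so the linearization error in (13) is $o(\alpha)$. The last term of (13) is at least a fixed positive multiple of $\alpha$. Hence the rejections stop, a contradiction. Thus $A\to\infty$.

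In the Lipschitz case, (13) holds whenever $\beta\gamma\le1/L$. This bounds the number of rejections and gives $\beta\gamma\ge1/(2\hat L)$. So $A\ge k^2/(8\hat L)$ after $k$ accepted steps. ∎

The second variant inserts the substitute step into the random gradient extrapolation method of Lan and Zhou [17], and the proof follows theirs. Let $f=\frac1n\sum_if_i$ with $f_i\in\mathcal F_{\mu,L}$ and $0<\mu\le1/\gamma$. The last condition can always be met by decreasing $\mu$. Put
$$\chi_i=f_i-\tfrac\mu2\|\cdot\|^2,\qquad\alpha=\min\Big\{\frac1{2n},\sqrt{\frac\mu{4nL}},\sqrt{\gamma\mu}\Big\},\qquad\lambda=\frac\alpha\mu.$$
Condition (5) holds because $\alpha^2\le\gamma\mu\le1$.

**Algorithm 4.**

*Step 1.* Initialize $(x,d)$ as in Algorithm 3. Set $p=y_1=\dots=y_n=x$ and $G=\frac1n\sum_i\nabla\chi_i(y_i)$, storing the component gradients.

*Step 2.* Draw $i$ uniformly and independently. Leave the other $y_j$ unchanged, and set
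$$y_i^+=y_i+n\alpha(p-y_i),\qquad\Delta=\nabla\chi_i(y_i^+)-\nabla\chi_i(y_i),\qquad G^+=G+\Delta/n.$$

*Step 3.* Compute $(p^+,s)=S\big((1-\alpha)p-\lambda[G^++(1-\alpha)\Delta],\lambda,\alpha\big)$. Return to Step 2 with the new values.

**Theorem 5.** Under these assumptions, the point $p^k$ after $k$ iterations satisfies
$$\mathbb E\|p^k-x_*\|^2\le C_0(1-\alpha)^k,$$
where $C_0$ does not depend on $k$. If $1/(nL)\le\gamma\le1/\mu$, mean squared error $\varepsilon\le C_0/2$ is therefore reached with
$$O\big((n+\sqrt{nL/\mu})\ln(C_0/\varepsilon)\big)$$
component gradients and proximal evaluations. This is the order obtained in [17] with a tuned proximal parameter.

**Proof.** Center at $p=y_i=x_*$, $s=s_*$ and $G=-s_*-\mu x_*$. Translate each $\chi_i$ accordingly and subtract its tangent at the solution, so that $\chi_i\ge\chi_i(0)=0$. Put
$$\Psi=\frac1n\sum_i\chi_i(y_i),\qquad V=\tfrac\mu2\|p\|^2+\alpha\langle G,p\rangle+(1-\alpha)\Psi+\Gamma.$$
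By (4), $\|G\|^2\le2L\Psi$. Hence $\alpha|\langle G,p\rangle|\le\frac\mu4\|p\|^2+\frac12\Psi$, and $V\ge\frac\mu4\|p\|^2$.

Step 3 gives $p^+-(1-\alpha)p+\lambda[G^++(1-\alpha)\Delta+s]=0$. Take the inner product with $\mu p^+$. Lemma 2 and Young's inequality yield
$$\tfrac\mu2\|p^+\|^2+\alpha\langle G^+,p^+\rangle+\Gamma^+\le(1-\alpha)\Big[\tfrac\mu2\|p\|^2+\Gamma-\alpha\langle\Delta,p\rangle+\frac{\alpha^2}{2\mu}\|\Delta\|^2\Big].$$
Since $n\alpha p=y_i^+-(1-n\alpha)y_i$ and $n\alpha\le\frac12$, convexity and (4) give
$$n\alpha\langle\nabla\chi_i(y_i^+),p\rangle\ge\chi_i(y_i^+)-(1-n\alpha)\chi_i(y_i)+\frac{\|\Delta\|^2}{4L}.$$
Combining these inequalities and using $\alpha^2/(2\mu)\le1/(4nL)$, we get
$$V^+\le(1-\alpha)\big[\tfrac\mu2\|p\|^2+\Gamma+\Psi+\alpha\langle\nabla\chi_i(y_i),p\rangle-\alpha\chi_i(y_i)\big].$$
The average of the bracket over $i$ is $V$. The claim follows with $C_0=4V_0/\mu$. ∎

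## 4. Conclusion

We determined the optimal linear factor and the optimal leading constant for convex composite minimization with a prescribed proximal parameter, for deterministic algorithms in high dimension. Both equal those of smooth minimization over the smallest curvature interval containing $[\mu,L]$ and $1/\gamma$. The main tool is a substitute step that preserves the needed proximal inequality with one call to the available operator.

The algorithms attaining the exact rates use known constants and full gradients. The same tool accelerates the line search and subsampling approaches of [1] separately. Whether the factor $\rho_\gamma$ can be attained without knowing $\mu$ and $L$ is not settled here.
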